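# From Any Denoiser to Compressed Sensing in Nearly Linear Time, with Optimal Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a denoiser removes all but a fraction $\kappa$ of the energy of white Gaussian noise. Metzler, Maleki, and Baraniuk predicted that it can recover a signal of length $n$ from $\delta n$ Gaussian measurements whenever $\delta>\kappa$, with mean square error at most $\kappa\sigma_w^2/(1-\kappa/\delta)$ at measurement noise variance $\sigma_w^2$. The prediction was later proved for Lipschitz denoisers. We prove a stronger guarantee for every measurable denoiser. Our measurement matrix does not depend on the signal class. At fixed accuracy it can be applied in $O(n\log^2 n)$ operations, and our decoder uses $O(n\log^2 n)$ operations and a number of denoiser calls that does not grow with $n$. The threshold is still $\delta>\kappa$, and the error is smaller by the factor $1-\kappa$. No class-independent measurement ensemble of the same power achieves a better constant, whatever the decoder. The guarantee is non-asymptotic and includes the case $\delta\to0$.

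## I. Introduction

### A. Compressed sensing with a denoiser

We wish to estimate a signal $x_o$ in a class $\mathcal C\subset\mathbb R^n$ from
$$y=\mathbf Ax_o+w,\qquad \mathbf A\in\mathbb R^{m\times n},\qquad w\sim N(0,\sigma_w^2I).$$
We write $\delta=m/n$ and normalize the power of the matrix by $\mathbb E\|\mathbf A\|_F^2=n$. The class is accessible only through a family of denoisers $D_\sigma:\mathbb R^n\to\mathbb R^n$. Following [1], the family is *near proper* at levels $\kappa$ and $B$ if, for $g\sim N(0,I)$,
$$\tfrac1n\,\mathbb E\|D_\sigma(x_o+\sigma g)-x_o\|^2\le\kappa\sigma^2+B\qquad\text{for all }x_o\in\mathcal C,\ \sigma>0. \tag{1}$$
It is *proper* if $B=0$.

The central guarantee of [1, Propositions 1 and 2] concerns denoising-based approximate message passing (D-AMP) with an i.i.d. Gaussian matrix. For $\delta>\kappa$, it bounds the limiting mean square error (MSE) by
$$\frac{\kappa\sigma_w^2+B}{1-\kappa/\delta}. \tag{2}$$
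The derivation assumes a state evolution, which [1] conjectured for Lipschitz denoisers. That paper leaves structured matrices open. It also reports that state evolution fails for a discontinuous denoiser, and notes that the Lipschitz property is hard to verify for practical ones.

### B. Main contributions

Theorem 1 below replaces (2), up to a factor $1+\varepsilon$ with $\varepsilon$ arbitrarily small, by
$$\mathcal E=\frac{\kappa(1-\kappa)\sigma_w^2+B}{1-\kappa/\delta}. \tag{3}$$
It improves the guarantee in four respects simultaneously.

1. **The denoiser is arbitrary.** We use only (1) and measurability. We assume no state evolution, continuity, monotonicity, or concentration of the loss.
2. **Measuring and decoding take nearly linear time.** At fixed accuracy and confidence, both cost $O(n\log^2n)$ operations, and the decoder makes $O(1)$ denoiser calls. A single product with a Gaussian matrix costs $mn$ operations.
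3. **The noise constant is optimal.** For $B=0$, no ensemble chosen independently of the class improves on (3), and Gaussian matrices cannot improve on (2). See Section III-F.
4. **The bound holds at finite size.** Its constants remain bounded when $\kappa$ and $\delta$ tend to zero together.

The decoder is not D-AMP. It replaces the Onsager correction by a term computed from a small set of held-out measurements. This term makes the effective noise close to a linear combination of a few Gaussian vectors, however the denoiser behaves. We show that, after dithering, any denoiser succeeds on all such combinations with a probability bounded below independently of $n$. Finally, we construct a fast orthogonal matrix that this decoder cannot distinguish from a Haar matrix.

### C. Related work

*1) Message passing and state evolution.* The noise sensitivity analysis of AMP originates in [2], and its connection with minimax denoising in [3]. Berthier, Montanari, and Nguyen [4] proved state evolution for uniformly Lipschitz non-separable denoisers and Gaussian matrices. Reeves [5] gave a dimension-free coupling in that setting. Lovig, Wang, and Fan [6] treated matrices with independent entries and a subclass of Lipschitz denoisers. For Gaussian matrices they also weakened the Lipschitz condition to a stability condition. Fletcher et al. [7] treated Lipschitz denoisers with rotationally invariant matrices. All of these results require regularity of the denoiser and use dense matrices.

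*2) Orthogonal and fast measurements.* Denoising-based algorithms for fast transforms were proposed and tested numerically in [8], [9]. The universality theorems for such matrices [10]–[12] concern coordinatewise nonlinearities. Thrampoulidis and Hassibi [13] found the gain of Haar rows over Gaussian rows for convex constrained least squares at small noise. The factor $1-\kappa$ in (3) extends that gain to general denoisers.

*3) Borrowed techniques.* Our proof uses the following ideas from earlier work.

- Conditioning a Haar matrix on past products is standard in the analysis of vector AMP [14], and innovations are completed to Gaussian vectors in [15].
- Held-out measurements were used for model selection by Ward [16].
- Lemma 1 combines the Lipschitz property underlying randomized smoothing [17] with an increment bound of Schechtman [18], proved by the Maurey–Pisier rotation argument.
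- Lemma 2 uses the flattening step of Ailon and Chazelle [19], and a contractive coupling in the spirit of those for Kac's walk [20].
- Lemma 3 is a continuous analogue of the Maurer–Pietrzak principle that composing two non-adaptively secure permutations gives adaptive security [21].

### D. Structure of the paper

Section II describes the decoder. Section III states the main theorem, analyzes the decoder with a Haar matrix, and discusses optimality. Section IV passes to a fast matrix and completes the proof. Two longer arguments appear in the Appendix.

## II. Denoising-based recovery with a calibrated correction

Consider noiseless measurements. Projecting an estimate onto $\{x:\mathbf Ax=y\}$ cannot increase its error $e$. The result is a poor input for a denoiser, however, because its error lies entirely in the null space of $\mathbf A$. We will add a vector from the row space so that the total error resembles white noise of variance at most about $\|e\|^2/m$. A proper denoiser then returns squared error at most about $(\kappa/\delta)\|e\|^2$, which is a contraction when $\delta>\kappa$.

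### A. Parameters

Fix $\varepsilon\in(0,1/4)$ and a failure probability $\gamma\in(0,1)$. We assume throughout that
$$\delta\le1-\varepsilon,\qquad \varepsilon\le\kappa/\delta\le1-\varepsilon,\qquad \|x_o\|^2\le nM^2,\qquad \mathcal E>0. \tag{4}$$
The lower bounds on $\kappa$ and $\mathcal E$ can always be met by increasing $\kappa$ and $B$ in (1). The decoder knows $\kappa,B,\sigma_w$, and $M$. Set
$$\Lambda=\log(2+M^2/\mathcal E)+\log(1/\gamma),\qquad \eta=c_0\varepsilon^3,\qquad \lambda=1-\varepsilon^2/20,$$
$$T=\lceil C_1\Lambda\rceil,\qquad J=\lceil e^{C_2T}\rceil,\qquad \ell=\lceil C_3T\rceil .$$
Here $c_0$ is a small absolute constant. The large constants $C_1,C_2,C_3$ depend only on $\varepsilon$ and are chosen in that order.

The noise levels follow a deterministic schedule:
$$\nu=\delta\sigma_w^2,\qquad \sigma_*^2=\frac{(1-\kappa)\nu+B}{\delta-\kappa},$$
$$s_t^2=\max\Big\{(1+\tfrac\varepsilon4)\sigma_*^2-\nu,\ \ 16\lambda^{t-1}\frac{M^2+\nu}{\delta}\Big\},\qquad \sigma_t^2=s_t^2+\nu .$$
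Direct substitution gives
$$\mathcal E=\kappa\sigma_*^2+B\le\delta\sigma_*^2,\qquad \nu\le\delta\sigma_*^2,\qquad s_t^2\ge\varepsilon\sigma_t^2,\qquad \lambda s_t^2\le s_{t+1}^2\le s_t^2. \tag{5}$$
At $t=1$, the second term in the maximum is therefore at most $(16/\varepsilon)(1+M^2/\mathcal E)$ times the first. Hence $\sigma_T^2=(1+\varepsilon/4)\sigma_*^2$ when $C_1$ is large.

### B. Measurements

Let $\mathbf Q$ be a random $n\times n$ orthogonal matrix. Put $m_1=\lfloor\eta m\rfloor$ and $m_0=m-m_1-T\ell$. Let $\mathbf Q_0$ consist of the first $m_0$ rows of $\mathbf Q$, and $\mathbf Q_1$ of the next $m_1$ rows. The matrix $\mathbf A$ is obtained by stacking
$$\delta^{-1/2}\mathbf Q_0,\quad \delta^{-1/2}\mathbf Q_1,\quad \mathbf\Gamma_1,\ \dots,\ \mathbf\Gamma_T ,$$
where the $\mathbf\Gamma_t$ are independent $\ell\times n$ matrices with i.i.d. $N(0,1/m)$ entries. Thus $\mathbb E\|\mathbf A\|_F^2=n$.

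The rows of $\mathbf Q$ are orthonormal. We may therefore write the first two blocks of $\sqrt\delta\,y$ as $\mathbf Q_0x$ and $\mathbf Q_1x$, where
$$x=x_o+\zeta,\qquad \zeta=\sqrt\nu\,g^0,$$
and $g^0\sim N(0,I)$ is independent of $\mathbf A$. We denote by $y^{(t)}$ the block of $y$ belonging to $\mathbf\Gamma_t$.

### C. The iteration

Start from $\bar p^1=0$. The vectors $\xi^t$ and $d^{t,j}$ below are independent $N(0,I)$ vectors drawn by the decoder. Round $t=1,\dots,T$ has four steps.

**Step 1 (residuals).** Set $p^t=\bar p^t+\eta\sqrt\delta\,s_t\xi^t$, and compute
$$z^t=\mathbf Q_0x-\mathbf Q_0p^t,\qquad \bar z^t=\mathbf Q_1x-\mathbf Q_1p^t .$$
Let $\mathbf Z_t$ and $\bar{\mathbf Z}_t$ have as columns the Gram–Schmidt orthonormalizations of $z^1,\dots,z^t$ and of $\bar z^1,\dots,\bar z^t$, respectively.

**Step 2 (calibrated correction).** Set
$$c^t=\sqrt{\frac{n-m_0}{m_0m_1}}\ \bar{\mathbf Z}_t^*\bar z^t\in\mathbb R^t,\qquad r^t=p^t+\mathbf Q_0^*\big(z^t+\sqrt{n-m_0}\ \mathbf Z_tc^t\big). \tag{6}$$

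**Step 3 (dithering).** For $1\le j\le J$, set
$$\bar r^t=r^t+\big((1-\eta^2)s_t^2-\|c^t\|^2\big)_+^{1/2}\,d^{t,0},\qquad r^{t,j}=\bar r^t+\eta s_t\,d^{t,j}.$$

**Step 4 (denoising and selection).** Choose the $j$ that minimizes $\|y^{(t)}-\mathbf\Gamma_tD_{\sigma_t}(r^{t,j})\|$, and set
$$x^t=D_{\sigma_t}(r^{t,j}),\qquad \bar p^{t+1}=\frac{s_t^2\,x^t+\nu\,r^{t,j}}{\sigma_t^2}.$$

The output is $x^T$. Note that $x^t$ estimates $x_o$, whereas $p^t$ estimates $x$. The perturbation $\xi^t$ serves only to keep the Gram–Schmidt process nondegenerate.

## III. Theoretical analysis

### A. Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $^*$ denotes transposition. We write $\Phi$ for the standard normal distribution function. A *$k$-frame* is a matrix with $k$ orthonormal columns.

The constants $c,C>0$ may change from line to line. They are absolute in Lemmas 1–3 and depend only on $\varepsilon$ elsewhere. We assume $m\ge C_4T^2$, where $C_4$ is chosen after $C_1,C_2,C_3$. In particular, $m_0\ge(1-2\eta)m$. We write
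$$\delta_0=m_0/n,\qquad \mathbf\Pi=\mathbf Q_0^*\mathbf Q_0,\qquad u^t=x-p^t .$$
Operation counts refer to real arithmetic, with unit cost for drawing a Gaussian variable.

### B. Main theorem

**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C$ with the following property. Suppose that the parameters satisfy (4) and that $m\ge C\Lambda^2$. Then there are a random $m\times n$ matrix $\mathbf A$ with $\mathbb E\|\mathbf A\|_F^2=n$ and a randomized decoder, both depending only on the numerical parameters, such that:*

*(i) For every class $\mathcal C$, every family of measurable denoisers satisfying (1), and every $x_o\in\mathcal C$ with $\|x_o\|^2\le nM^2$, the output $\hat x$ obeys*
$$\mathbb P\left(\frac{\|\hat x-x_o\|^2}{n}\le(1+\varepsilon)\,\frac{\kappa(1-\kappa)\sigma_w^2+B}{1-\kappa/\delta}\right)\ge1-\gamma .$$

*(ii) A product with $\mathbf A$ or $\mathbf A^*$ takes at most $C\Lambda^3n\log^2n$ operations.*

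*(iii) The decoder makes at most $e^{C\Lambda}$ denoiser calls, in at most $C\Lambda$ parallel rounds, and at most $e^{C\Lambda}n\log^2n$ other operations.*

**Remark 1.** For a proper family and noiseless measurements, the theorem applies with any $B>0$. Every $\delta>\kappa$ then permits arbitrarily small error once $n$ is large. This is the phase transition of [1, Proposition 1], with the same order of limits.

### C. Denoiser properties

By Markov's inequality, (1) guarantees a set of good inputs with Gaussian measure bounded below. It says nothing about the shape of that set. The next lemma shows that dithering reaches any such set from every unit combination of $d$ Gaussian vectors, even one chosen after seeing them. The bounds do not involve $n$.

**Lemma 1.** *Let $S\subset\mathbb R^n$ have standard Gaussian measure $p\in(0,1)$. Let $0<\eta<1$ and $u\ge d\ge2$, and let $\mathbf G\in\mathbb R^{n\times d}$ have i.i.d. $N(0,1)$ entries. With $g\sim N(0,I)$ independent of $\mathbf G$, define*
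$$P(a,\Delta)=\mathbb P_g\big(\sqrt{1-\eta^2}\,\mathbf Ga+\Delta+\eta g\in S\big),\qquad K=\frac{C\sqrt u+\|\Delta\|}{\eta}.$$
*With probability at least $1-e^{-u}$, the following hold for all unit vectors $a\in\mathbb R^d$ and all $\Delta\in\mathbb R^n$:*

*(i) $P(a,\Delta)\ge\Phi\big(-\eta^{-1}\sqrt{2\log(1/p)}-K\big)$.*

*(ii) If $p<1/2$, then $P(a,\Delta)\le\Phi\big(\Phi^{-1}(2p)+K\big)$.*

*Proof.* Let $f(v)=\Phi^{-1}(\mathbb P(v+\eta g\in S))$. By the Neyman–Pearson lemma, half-spaces maximize $N(v',\eta^2I)$-measure among sets of given $N(v,\eta^2I)$-measure. Hence the smooth function $f$ is $1/\eta$-Lipschitz.

Put $F(v)=f(\sqrt{1-\eta^2}\,v)$, $X_a=F(\mathbf Ga)$, and $\mu=\mathbb EF(g)$. Join two unit vectors $a,a'$ by a shortest unit-speed arc $a(\theta)$, $0\le\theta\le\theta_0$. Then
$$X_{a'}-X_a=\int_0^{\theta_0}\langle\nabla F(\mathbf Ga(\theta)),\mathbf G\dot a(\theta)\rangle\,d\theta .$$
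For each $\theta$, the vectors $\mathbf Ga(\theta)$ and $\mathbf G\dot a(\theta)$ are independent standard Gaussians. Jensen's inequality gives
$$\mathbb Ee^{h(X_{a'}-X_a)}\le e^{h^2\theta_0^2/(2\eta^2)}\qquad(h\in\mathbb R).$$
The entropy integral of the unit sphere in $\mathbb R^d$ is $O(\sqrt d)$. Apply the tail form of Dudley's inequality [22, Theorem 8.1.6], together with Gaussian concentration at one fixed $a$. With probability at least $1-e^{-u}$,
$$\sup_{\|a\|=1}|X_a-\mu|\le C\sqrt u/\eta .$$
Adding $\Delta$ changes $f$ by at most $\|\Delta\|/\eta$, so it remains to bound $\mu$.

We have $p=\mathbb E\Phi(F(g))=\mathbb P(F(g)-\xi\ge0)$, where $\xi\sim N(0,1)$ is independent of $g$. The function $F(g)-\xi$ is $1/\eta$-Lipschitz in $(g,\xi)$. If $\mu<0$, concentration gives $p\le e^{-\eta^2\mu^2/2}$. This proves (i).

Also $\operatorname{Var}F(g)\le\eta^{-2}$, so Chebyshev's inequality gives $p\ge\frac12\Phi(\mu-2/\eta)$. This proves (ii), after increasing $C$. ∎

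For a set of measure $0$ or $1$, the function $P$ is identically $0$ or $1$, so such sets need no argument.

### D. The effective noise

The next proposition takes the place of state evolution. It uses no property of the denoiser other than measurability.

**Proposition 1.** *Let $\mathbf Q$ be Haar distributed. On an enlarged probability space there are i.i.d. $N(0,I)$ vectors $g^1,\dots,g^T$, independent of $g^0$ and of the decoder's random vectors, such that $g^t$ is determined before Step 3 of round $t$ and the following holds. With probability $1-O(Te^{-3T})$, for all $t\le T$,*
$$\Big\|r^t-x-\sum_{i\le t}c^t_i\,g^i\Big\|\le C\sqrt T\,\|c^t\|,\qquad m_0\|c^t\|^2\le(1+\eta)\|u^t\|^2. \tag{7}$$

*Proof.* Condition on all the randomness of the experiment other than $\mathbf Q$.

*Geometry.* Let $f^1,f^2,\dots$ be the Gram–Schmidt orthonormalization of the vectors $\mathbf\Pi u^i$. Let $e^1,e^2,\dots$ be that of the vectors $(I-\mathbf\Pi)u^i$. The space $V_t=\operatorname{span}\{f^i,e^i:i\le t\}$ is invariant under $\mathbf\Pi$.

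Let $v^t$ be the normalized component of $u^t$ orthogonal to $V_{t-1}$. This component is almost surely nonzero because of $\xi^t$. With $\delta_t=\|\mathbf\Pi v^t\|^2$, invariance gives
$$v^t=\sqrt{\delta_t}\,f^t+\sqrt{1-\delta_t}\,e^t .$$
Define the unit vector
$$o^t=\sqrt{1-\delta_t}\,f^t-\sqrt{\delta_t}\,e^t .$$
Then $v^1,o^1,\dots,v^t,o^t$ is an orthonormal basis of $V_t$.

*Conditional laws.* In round $t$, first reveal $\mathbf Qv^t$. Splitting it into its first $m_0$ and last $n-m_0$ coordinates determines $\delta_t$, $\mathbf Qf^t$, $\mathbf Qe^t$, and hence $\mathbf Qo^t$. Next reveal $\mathbf Q^*(\mathbf Qo^t)=o^t$. Since $\mathbf Q_0^*\mathbf Z_t=[f^1,\dots,f^t]$, the products revealed so far determine everything computed in round $t$.

After adaptively chosen products, a Haar matrix is uniform among the orthogonal matrices consistent with their values; this follows by induction from invariance, as in [14]. Conditionally on the past, we therefore have the following.

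- The variable $\delta_t$ has the $\mathrm{Beta}\big(\frac{m_0-t+1}2,\frac{n-m_0-t+1}2\big)$ law.
- The vector $\mathbf Qe^t$ is a uniform unit vector on the last $n-m_0$ coordinates, orthogonal to the earlier $\mathbf Qe^i$.
- Given also $\mathbf Qv^t$, the vector $o^t$ is uniform on the unit sphere of $(V_{t-1}+\mathbb Rv^t)^\perp$.

Take independent variables $\chi_t$, each chi distributed with $n-2t+1$ degrees of freedom, and independent $N(0,1)$ variables $\omega_{it}$. List $v^1,o^1,v^2,o^2,\dots$ as $b^1,b^2,\dots$, and set
$$g^t=\chi_t\,o^t+\sum_{i\le2t-1}\omega_{it}\,b^i .$$
Given the past, $g^t$ is $N(0,I)$. This proves the independence assertions.

Let $\mathbf\Omega$ be the $2T\times T$ matrix of the $\omega_{it}$, padded with zeros. Standard chi-square and Gaussian matrix bounds give, with probability $1-O(Te^{-3T})$,
$$|\delta_t-\delta_0|\le C\delta_0\sqrt{T/m},\qquad|\chi_t-\sqrt n|\le C\sqrt T\quad(t\le T),\qquad\|\mathbf\Omega\|\le C\sqrt T. \tag{8}$$

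*Calibration.* The matrix $\mathbf Q[e^1,\dots,e^T]$ is a uniform $T$-frame on the last $n-m_0$ coordinates. Consider the QR factorization, with positive diagonal,
$$\sqrt{(n-m_0)/m_1}\ \mathbf Q_1[e^1,\dots,e^T]=\bar{\mathbf Z}_T\mathbf R .$$
Its orthonormal factor is indeed $\bar{\mathbf Z}_T$. To see this, note that $\bar z^i=\mathbf Q_1(I-\mathbf\Pi)u^i$, and that the vectors $(I-\mathbf\Pi)u^i$ are obtained from the $e^i$ by an upper triangular matrix with positive diagonal.

Represent the uniform frame as the orthonormal factor of an $(n-m_0)\times T$ Gaussian matrix with triangular factor $\mathbf R''$. Let $\mathbf R'$ be the triangular factor of the first $m_1$ rows of that Gaussian matrix. Then
$$\mathbf R=\big(\mathbf R'/\sqrt{m_1}\big)\big(\mathbf R''/\sqrt{n-m_0}\big)^{-1}.$$
By the Bartlett decomposition, the triangular factor of an $N\times T$ Gaussian matrix has $N(0,1)$ entries above the diagonal. Its diagonal entries are chi variables with $N,\dots,N-T+1$ degrees of freedom, and all entries are independent. It is thus within $C\sqrt T$ of $\sqrt N\,I$ in operator norm, with probability at least $1-e^{-3T}$. It follows that, with probability at least $1-2e^{-3T}$,
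$$\|\mathbf R-I\|\le C\sqrt{T/m}\le\eta/3. \tag{9}$$

*Conclusion.* Write $(I-\mathbf\Pi)u^t=\sum_{i\le t}a_ie^i$, and let $\mathbf R_t$ be the leading $t\times t$ block of $\mathbf R$. By (6), $\sqrt{m_0}\,c^t=\mathbf R_ta$. Since $\|a\|\le\|u^t\|$, the second inequality in (7) follows from (9).

Again by (6),
$$r^t-x=\sum_{i\le t}c_i^t\big(\sqrt{n-m_0}\,f^i-\sqrt{m_0}\,e^i\big)+\sum_{i\le t}\big(\sqrt{m_0}\,c_i^t-a_i\big)e^i .$$
By (9), the second sum has norm at most $C\sqrt T\|c^t\|$. By (8) and $1-\delta_0\ge\varepsilon$,
$$\big\|\sqrt{n-m_0}\,f^i-\sqrt{m_0}\,e^i-\chi_io^i\big\|\le C\sqrt T .$$
These difference vectors lie in mutually orthogonal planes. The first sum is therefore within $C\sqrt T\|c^t\|$ of $\sum_ic_i^t\chi_io^i$. That vector is within $\|\mathbf\Omega\|\,\|c^t\|$ of $\sum_ic_i^tg^i$. ∎

### E. Noise sensitivity

**Proposition 2.** *Let $\mathbf Q$ be Haar distributed, and assume (1) and (4). With probability $1-O(Te^{-3T})$, we have*
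$$\|u^t\|^2\le\lambda\,m\,s_t^2 \tag{10}$$
*for all $t\le T$, and $\|x^T-x_o\|^2/n\le(1+\varepsilon)\mathcal E$.*

*Proof.* Outside an event of probability $O(Te^{-3T})$, (7) holds and the vectors $g^0,\xi^t,d^{t,0}$ all have norm at most $2\sqrt n$. Then
$$\|u^1\|\le\sqrt n\,(M+2\sqrt\nu)+2\eta\sqrt m\,s_1\le(\sqrt5/4+2\eta)\sqrt m\,s_1,$$
which gives (10) for $t=1$.

Suppose that (10) holds in round $t$. Abbreviate $s=s_t$, $\sigma=\sigma_t$, $D=D_{\sigma_t}$, and $\rho=\kappa\sigma^2+B$. By (7),
$$\|c^t\|^2\le\frac{(1+\eta)\lambda}{1-2\eta}\,s^2\le(1-\eta^2)s^2 .$$
Consequently the denoiser inputs have the form
$$r^{t,j}=x+s\big(\sqrt{1-\eta^2}\,\mathbf Ga+\Delta+\eta\,d^{t,j}\big),\qquad\|a\|=1,\quad\|\Delta\|\le C\sqrt T, \tag{11}$$
where $\mathbf G=[d^{t,0},g^1,\dots,g^t]$. The quantities $\zeta,\mathbf G,a,\Delta$ are determined before the dithers $d^{t,1},\dots,d^{t,J}$ are drawn. Each of the next three steps excludes a further event of probability $O(e^{-3T})$.

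*Some call is accurate.* By (1) and Markov's inequality, the set
$$S=\{g:\|D(x_o+\sigma g)-x_o\|^2\le(1+\eta)n\rho\}$$
has Gaussian measure at least $\eta/(1+\eta)$. Adjoin $g^0$ to the columns of $\mathbf G$. By (11), the vector $(r^{t,j}-x_o)/\sigma$ has the form required by Lemma 1, with dither level $\eta s/\sigma\ge\eta\sqrt\varepsilon$.

Apply Lemma 1(i) with $u=3T$. Conditionally on the past, each of these $J$ vectors lies in $S$ with probability at least $\Phi(-C\sqrt T)\ge e^{-C'T}$, independently of the others. The constant $C'$ depends on $\varepsilon$ but not on $C_2$ or $C_3$. With $C_2=C'+2$, at least one vector lies in $S$, except with probability $e^{-3T}$.

*The selected call is accurate.* The block $\mathbf\Gamma_t$ and its measurement noise are independent of the candidates. For a fixed candidate $v$, the variable $\|y^{(t)}-\mathbf\Gamma_tv\|^2$ equals $\delta^{-1}(\|v-x_o\|^2/n+\nu)$ times a chi-square variable with $\ell$ degrees of freedom.

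If $C_3$ is large, a union bound places all $J$ chi-square variables in $[(1-\eta/3)\ell,(1+\eta/3)\ell]$. By (4) and (5), $\nu\le\delta\sigma^2\le\rho/\varepsilon$. Hence
$$\|x^t-x_o\|^2/n\le(1+\eta)^2\rho+\eta\nu\le(1+4\eta/\varepsilon)\rho. \tag{12}$$

*No call is adversely correlated with the measurement noise.* For $g\in\mathbb R^n$, define
$$h(g)=\frac{s^2}{\sigma^2}\big(x_o-D(x_o+\zeta+sg)\big),\qquad q(g)=\frac{s^2\zeta-\nu s\,g}{\sigma^2}.$$
If the selected input is $x+sg$, then $x-\bar p^{t+1}=h(g)+q(g)$. Let $S'_\zeta$ be the set of $g$ that violate
$$\|h(g)+q(g)\|^2\le(1+\eta)\big(\|h(g)\|^2+n\nu s^2/\sigma^2\big). \tag{13}$$

Suppose for the moment that $g$ is standard Gaussian and independent of $\zeta$. Then $q(g)\sim N(0,\nu s^2\sigma^{-2}I)$ is independent of $\zeta+sg$, and hence of $h(g)$. Gaussian tail bounds for $\|q\|^2$ and $\langle h,q\rangle$ show that (13) fails with probability at most $e^{-2cn}$. By Markov's inequality, $S'_\zeta$ has Gaussian measure at most $e^{-cn}$, except on a set of $\zeta$ of probability $e^{-cn}$.

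Now condition on $\zeta$ and apply Lemma 1(ii) to (11). Each vector $(r^{t,j}-x)/s$ lies in $S'_\zeta$ with conditional probability at most $\Phi(-c\sqrt n+C\sqrt T)$. Since $n\ge C_4T^2$, this is at most $e^{-3T}/J$. Thus (13) holds for all $J$ inputs, including the selected one.

*Contraction.* Combining (12) and (13) gives
$$\frac{\|x-\bar p^{t+1}\|^2}{n}\le(1+\eta)(1+4\eta/\varepsilon)\,s^2\,\frac{\kappa s^2+B+\nu}{\sigma^2}.$$
The definition of $\sigma_*$ and the bound $\sigma^2\ge(1+\varepsilon/4)\sigma_*^2$ yield
$$\frac{\kappa s^2+B+\nu}{\sigma^2}=\delta-(\delta-\kappa)\Big(1-\frac{\sigma_*^2}{\sigma^2}\Big)\le\delta\Big(1-\frac{\varepsilon^2}{5}\Big).$$
The perturbation in Step 1 has norm at most $2\eta\sqrt m\,s$. Therefore, for small $c_0$,
$$\|u^{t+1}\|\le\Big(\sqrt{(1+\eta)(1+4\eta/\varepsilon)(1-\varepsilon^2/5)}+2\eta\Big)\sqrt m\,s\le\lambda\sqrt m\,s .$$
Since $s_{t+1}^2\ge\lambda s^2$, this proves (10) in round $t+1$.

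Finally, in round $T$ we have $\rho\le(1+\varepsilon/4)\mathcal E$ by (5). Inequality (12) then gives the error bound. ∎

### F. Optimality

The uniform optimality result of [1, Proposition 3] uses subspaces to show that the threshold $\delta>\kappa$ cannot be lowered for all classes at once. Subspaces also determine the best noise constant. Projection onto a subspace of dimension $\kappa n$ is a proper denoiser of level $\kappa$.

**Proposition 3.** *Let $B=0$, let $\kappa n$ be an integer, and let the parameters satisfy (4). Suppose that $m\ge C$ and $M^2\ge C\mathcal E$. For every random $m\times n$ matrix with $\mathbb E\|\mathbf A\|_F^2\le n$, there is a subspace $\mathcal C$ of dimension $\kappa n$ such that every estimator, even one that knows $\mathcal C$, satisfies*
$$\sup_{x_o\in\mathcal C,\ \|x_o\|^2\le nM^2}\ \tfrac1n\,\mathbb E\|\hat x-x_o\|^2\ge(1-\varepsilon)\,\frac{\kappa(1-\kappa)\sigma_w^2}{1-\kappa/\delta}.$$
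*If $\mathbf A$ has i.i.d. $N(0,1/m)$ entries, the inequality holds with the factor $1-\kappa$ removed.*

The proof is in Appendix A.

**Remark 2.** Projecting the output of Theorem 1 onto the ball of radius $M\sqrt n$ gives expected MSE at most $(1+\varepsilon)\mathcal E+4\gamma M^2$. For small $\gamma$, the upper and lower bounds therefore match to within a factor $1+O(\varepsilon)$.

## IV. Fast measurement matrices

An arbitrary denoiser can react to tiny changes in its input, so agreement of empirical distributions would not justify replacing the Haar matrix. We compare the laws of the entire experiment in total variation.

### A. Construction

Fix $k\le n$ and $\beta\in(0,1/2)$, and put
$$b=\lceil Ck\log(n/\beta)\rceil,\qquad L=\lceil\log_2(8k/\beta^3)\rceil .$$
A *layer* is a product $\mathbf{WPHS}$ of the following independent factors:

- $\mathbf S$ is a diagonal matrix of random signs.
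- $\mathbf H$ is the orthogonal discrete cosine transform, whose entries have magnitude at most $\sqrt{2/n}$.
- $\mathbf P$ is a uniform permutation matrix.
- $\mathbf W$ is block diagonal, with independent Haar orthogonal blocks of sizes between $b$ and $2b$.

A *$(k,\beta)$-mixer* is a product of $L$ independent layers. If $n<b$, we use a single Haar matrix instead. In either case, the mixer and its transpose can be applied in $O(nk\log^2(n/\beta))$ operations.

**Lemma 2.** *Let $\mathbf M$ be a $(k,\beta)$-mixer and let $\mathbf U$ be a fixed $k$-frame. Then $\mathbf{MU}$ can be coupled with a uniform $k$-frame $\mathbf U'$ so that $\mathbb P(\|\mathbf{MU}-\mathbf U'\|_F>\beta)\le\beta$.*

The proof is in Appendix B.

### B. Adaptive products

Lemma 2 concerns vectors fixed in advance. Composing two mixers handles vectors chosen adaptively, on either side of the matrix.

**Lemma 3.** *Consider a randomized procedure that makes $k$ adaptive queries. Each query specifies a vector $u$ with $\|u\|\le1$ and requests either $\mathbf Qu+\tau g$ or $\mathbf Q^*u+\tau g$, where $0<\tau\le1$ and $g\sim N(0,I)$ is fresh. Let $\mathbf M_1,\mathbf M_2$ be independent $(k,\beta)$-mixers. The laws of the procedure's output under $\mathbf Q=\mathbf M_2^*\mathbf M_1$ and under Haar $\mathbf Q$ differ in total variation by at most $26k\beta/\tau^2+kn\tau^2$.*

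*Proof.* Fix the procedure's own randomness and a sequence of answers $y_1,\dots,y_k$. These determine the queries $u_1,\dots,u_k$. Form $n\times k$ matrices $\mathbf X,\mathbf Y$ whose $i$th columns are $(u_i,y_i)$ for a query to $\mathbf Q$, and $(y_i,u_i)$ for a query to $\mathbf Q^*$. Since $\|\mathbf Q^*u-y\|=\|\mathbf Qy-u\|$, the density of the answers is
$$(2\pi\tau^2)^{-nk/2}\ \mathbb E\,K(\mathbf{QX},\mathbf Y),\qquad K(\mathbf X,\mathbf Y)=e^{-\|\mathbf X-\mathbf Y\|_F^2/(2\tau^2)}.$$
For the fast matrix, the expectation equals $\mathbb EK(\mathbf M_1\mathbf X,\mathbf M_2\mathbf Y)$.

Restrict attention to answers with $\|y_i\|\le2$ for all $i$. By Markov's inequality, these have probability at least $1-kn\tau^2$. For such answers, $\|\mathbf X\|_F,\|\mathbf Y\|_F\le2\sqrt k$.

Apply Lemma 2 to frames whose spans contain the columns of $\mathbf X$ and of $\mathbf Y$. This gives two independent couplings $(\mathbf M_1\mathbf X,\mathbf X')$ and $(\mathbf M_2\mathbf Y,\mathbf Y')$, in which $\mathbf X'$ and $\mathbf Y'$ are Haar rotations of $\mathbf X$ and $\mathbf Y$. In the $i$th coupling, the two matrices are within $2\sqrt k\beta$ in Frobenius norm on an event $F_i$ of probability at least $1-\beta$.

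On $F_1\cap F_2$, the squared distance in the exponent of $K$ changes by at most $48k\beta$. Hence
$$\mathbb EK(\mathbf M_1\mathbf X,\mathbf M_2\mathbf Y)\ge e^{-24k\beta/\tau^2}\ \mathbb E\big[K(\mathbf X',\mathbf Y')(1-\mathbf 1_{F_1^c}-\mathbf 1_{F_2^c})\big].$$
By rotation invariance, the conditional expectation of $K(\mathbf X',\mathbf Y')$ given either one of the couplings is a constant $\bar K$. This constant is also the value of $\mathbb EK(\mathbf{QX},\mathbf Y)$ for Haar $\mathbf Q$. The right side is therefore at least $e^{-24k\beta/\tau^2}(1-2\beta)\bar K$.

On the restricted set of answers, the fast density is thus at least $1-26k\beta/\tau^2$ times the Haar density. The claim follows. ∎

### C. Proof of Theorem 1

Let $k=2T+1$, $\tau=n^{-C_5T}$, and $\beta=\tau^3$, where $C_5$ is large. Take $\mathbf Q=\mathbf M_2^*\mathbf M_1$.

We run the decoder of Section II with one change. It adds independent Gaussian noise, of standard deviation $3\sqrt n\,s_1\tau$ per coordinate, to the data $\mathbf Q_0x,\mathbf Q_1x$ and to each of its products with $\mathbf Q$ or $\mathbf Q^*$. Call this the *perturbed* run, and call the original the *exact* run.

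*The perturbation is harmless for Haar $\mathbf Q$.* In the exact run, the component of $u^t$ orthogonal to $V_{t-1}$ has norm $U_t\ge\eta\sqrt m\,s_t/2$, except with probability $e^{-cn}$. Indeed, $\xi^t$ is fresh, and by Anderson's inequality a shift cannot increase the Gaussian measure of a centered ball.

The $t$th Gram–Schmidt pivots of the sequences $(z^i)$ and $(\bar z^i)$ are, respectively,
$$\sqrt{\delta_t}\,U_t\qquad\text{and}\qquad\sqrt{m_1/(n-m_0)}\ \mathbf R_{tt}\sqrt{1-\delta_t}\,U_t .$$
Divide $z^i$ and $\bar z^i$ by $\sqrt m\,s_i$. Under (8)–(10), the two resulting matrices have columns of norm at most $1$ and pivots at least $1/n$. Back substitution shows that their least singular values are at least $n^{-3T}$.

We use a standard perturbation bound [23]. If $\mathbf F$ has full column rank and $\|\mathbf E\|_F\le\sigma_{\min}(\mathbf F)/2$, then the orthonormal QR factors of $\mathbf F$ and $\mathbf F+\mathbf E$ differ by at most $C\|\mathbf E\|_F/\sigma_{\min}(\mathbf F)$.

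Couple the two runs by using the same matrix, measurement noise, and vectors $\xi^t,d^{t,0}$. Suppose that their denoiser inputs agree before round $t$. Then $p^1,\dots,p^t$ agree as well. Each added noise vector has norm at most $6ns_1\tau$, except with probability $e^{-cn}$. Also $s_1\le2^Ts_t$ by (5).

Apply the QR bound to (6), and use $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ in Step 3. The two values of $\bar r^t$ then differ by at most $n^{CT}\sqrt\tau\,s_t$, where $C$ does not depend on $C_5$. The two conditional Gaussian laws of $(r^{t,j})_{j\le J}$ are therefore within total variation distance
$$\sqrt J\,n^{CT}\sqrt\tau/\eta\le e^{-3T}$$
when $C_5$ is large. We couple them maximally.

By induction and Proposition 2, with probability $1-O(Te^{-3T})$ the two runs have the same output, and its MSE is at most $(1+\varepsilon)\mathcal E$. On this event, $x$ and every vector to which the perturbed run applies $\mathbf Q$ or $\mathbf Q^*$ have norm at most $3\sqrt n\,s_1$.

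*Replacing the Haar matrix.* Regard the whole perturbed experiment, including the measurements and the denoiser, as one procedure. It queries $\mathbf Qx$ once. In each round it queries $\mathbf Qp^t$ and makes one query to $\mathbf Q^*$. Let it declare failure if a query has norm above $3\sqrt n\,s_1$, or if the final MSE exceeds $(1+\varepsilon)\mathcal E$.

After rescaling by $3\sqrt n\,s_1$, Lemma 3 applies. The failure probability changes by at most $26k\tau+kn\tau^2\le e^{-3T}$. The total failure probability is thus $O(Te^{-3T})$, which is at most $\gamma$ when $C_1$ is large. This proves (i).

*Cost.* Since $\log(n/\beta)=O(T\log n)$, a product with $\mathbf Q$ or $\mathbf Q^*$ costs $O(T^3n\log^2n)$ operations. The Gaussian rows cost $O(T^2n)$. This proves (ii).

The decoder makes $2T$ products with $\mathbf Q$ or $\mathbf Q^*$, and $TJ$ denoiser calls in $T$ rounds. Orthogonalization, dithering, and selection cost $O(T^2Jn)$ operations. This proves (iii). ∎

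## V. Conclusions

A bound on the denoising risk is sufficient for compressed sensing at the threshold predicted in [1]. Neither regularity of the denoiser nor a dense random matrix is needed, and orthogonal rows reduce the noise sensitivity to its optimal value.

The result has limitations. It holds for each fixed signal with high probability, not for all signals simultaneously. The number of denoiser calls is polynomial in $M^2/\mathcal E$ and $1/\gamma$, with an exponent that depends on $\varepsilon$, and the constants are not practical. The matrix interleaves logarithmically many cosine transforms with small random rotations. We do not know whether a single scrambled transform suffices for arbitrary denoisers, or whether the number of calls can be made polylogarithmic in $M^2/\mathcal E$.

## Appendix

### A. Proof of Proposition 3

Let $k=\kappa n$. Shrinking the ball only lowers the minimax risk, so we may take $M^2=C\mathcal E$ exactly. Below, $o(1)$ refers to $m\to\infty$, uniformly under (4).

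For a $k$-frame $\mathbf U$, place the prior $N(0,v\mathbf{UU}^*)$ on its range, with $v=M^2/(2\kappa)$. We may assume that the estimator takes values in the ball of radius $M\sqrt n$. By the chi-square tail bound, signals outside that ball then contribute $o(1)M^2$ to the Bayes MSE. The minimax MSE on the range of $\mathbf U$ is therefore at least
$$\tfrac1n\,\mathbb E_{\mathbf A}\operatorname{tr}\big(v^{-1}I+\sigma_w^{-2}\mathbf U^*\mathbf A^*\mathbf{AU}\big)^{-1}-o(1)M^2. \tag{14}$$

Average the trace over a uniform frame $\mathbf U$. For fixed $\mathbf A$, the average depends only on the $m$ eigenvalues of $\mathbf{AA}^*$. It is a symmetric, convex, coordinatewise nonincreasing function of them, and their expected sum is at most $n$. By Jensen's inequality, replacing every eigenvalue by $1/\delta$ gives a lower bound. The averaged first term of (14) is thus at least
$$\tfrac1n\,\mathbb E\operatorname{tr}(v^{-1}I+\nu^{-1}\mathbf V)^{-1},$$
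where $\mathbf V$ is the Gram matrix of the first $m$ rows of $\mathbf U$.

Write $\mathbf U=\mathbf G(\mathbf G^*\mathbf G)^{-1/2}$, where the Gaussian matrix $\mathbf G$ has row blocks $\mathbf G_1$ and $\mathbf G_2$ of heights $m$ and $n-m$. Then
$$\operatorname{tr}\mathbf V^{-1}=k+\operatorname{tr}\big((\mathbf G_1^*\mathbf G_1)^{-1}\mathbf G_2^*\mathbf G_2\big).$$
Given $\mathbf G_1$, the last trace has mean $(n-m)\operatorname{tr}(\mathbf G_1^*\mathbf G_1)^{-1}$ and relative variance at most $2/(n-m)$. Each diagonal entry of $(\mathbf G_1^*\mathbf G_1)^{-1}$ is the reciprocal of a chi-square variable with $m-k+1$ degrees of freedom. Hence, in probability,
$$\operatorname{tr}(\mathbf G_1^*\mathbf G_1)^{-1}=(1+o(1))\frac{k}{m-k},\qquad\operatorname{tr}\mathbf V^{-1}=(1+o(1))\frac{k(n-k)}{m-k}.$$

Since $k\le(1-\varepsilon)m$, Gaussian singular value bounds also give $\lambda_{\min}(\mathbf V)\ge c\delta$ with probability $1-o(1)$. On these events,
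$$\tfrac1n\operatorname{tr}(v^{-1}I+\nu^{-1}\mathbf V)^{-1}\ge\frac{(\nu/n)\operatorname{tr}\mathbf V^{-1}}{1+\nu/(c\delta v)}=\frac{(1+o(1))\,\mathcal E}{1+2\kappa\sigma_w^2/(cM^2)}.$$
We have $\kappa\sigma_w^2\le\mathcal E$. Taking first $M^2/\mathcal E$ and then $m$ large makes the average of (14) exceed $(1-\varepsilon)\mathcal E$. Some frame $\mathbf U$ attains at least this average.

For Gaussian $\mathbf A$, the matrix $\mathbf U^*\mathbf A^*\mathbf{AU}$ is distributed as $\mathbf G_1^*\mathbf G_1/m$. Substituting this directly in (14), the same estimates give the leading term
$$\frac{\sigma_w^2\,mk}{n(m-k)}=\frac{\kappa\sigma_w^2}{1-\kappa/\delta}.\qquad∎$$

### B. Proof of Lemma 2

We may assume $n\ge b$. We run two chains of frames, one started at $\mathbf U$ and the other at a uniform frame.

In each layer, apply the same $\mathbf{PHS}$ to both frames, and call the results $\mathbf F$ and $\mathbf F'$. Choose a block-diagonal orthogonal matrix $\mathbf O$, with the same blocks as $\mathbf W$, that minimizes $\|\mathbf F-\mathbf{OF}'\|_F$. The new frames are $\mathbf{WF}$ and $\mathbf{WOF}'$. The matrix $\mathbf{WO}$ has the law of $\mathbf W$ and is independent of everything drawn before $\mathbf W$. The second frame therefore remains uniform.

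Let $d$ and $d_+$ be the Frobenius distances between the frames before and after the layer. Let $a_i,a_i'\in\mathbb R^k$ be their rows after multiplication by $\mathbf{HS}$. For a block $I$, let $\mathbf V_I$ and $\mathbf V_I'$ be the $k\times k$ Gram matrices of the corresponding row blocks of $\mathbf F$ and $\mathbf F'$. Call the layer *regular* if
$$\max_i\max\{\|a_i\|^2,\|a_i'\|^2\}\le R:=\frac{C'k\log(n/\beta)}{n},\qquad\min_I\lambda_{\min}(\mathbf V_I')\ge\frac b{36n}. \tag{15}$$

Each entry of $a_i$ or $a_i'$ is a Rademacher sum whose squared coefficients total at most $2/n$. Hoeffding's inequality therefore controls the first condition.

For the second condition, write the uniform frame $\mathbf F'$ as $\mathbf G(\mathbf G^*\mathbf G)^{-1/2}$ with $\mathbf G$ Gaussian. When $b\ge16k$, each of the bounds $\sigma_{\min}(\mathbf G_I)\ge\sqrt b/2$ and $\|\mathbf G\|\le3\sqrt n$ fails with probability at most $e^{-cb}$. With large enough constants, all $L$ layers are regular with probability at least $1-\beta/2$.

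By polar decomposition, the contribution of block $I$ to $d_+^2$ is at most $\|\mathbf N_I\|_F^2$, where $\mathbf N_I=\mathbf V_I^{1/2}-(\mathbf V_I')^{1/2}$. The identity
$$\mathbf V_I-\mathbf V_I'=\mathbf V_I^{1/2}\mathbf N_I+\mathbf N_I(\mathbf V_I')^{1/2}$$
implies $\|\mathbf N_I\|_F^2\le\|\mathbf V_I-\mathbf V_I'\|_F^2/\lambda_{\min}(\mathbf V_I')$. For a regular layer, therefore,
$$d_+^2\le\frac{36n}b\sum_I\|\mathbf V_I-\mathbf V_I'\|_F^2. \tag{16}$$

Put $\mathbf E_i=a_ia_i^*-a_i'(a_i')^*$. Both frames are orthonormal, so $\sum_i\mathbf E_i=0$. Under the first condition in (15), which does not involve $\mathbf P$, we have $\|\mathbf E_i\|_F^2\le4R\|a_i-a_i'\|^2$.

The difference $\mathbf V_I-\mathbf V_I'$ is a sum of $|I|$ of the matrices $\mathbf E_i$, sampled without replacement. Because the $\mathbf E_i$ sum to zero, the cross terms in its expected squared norm are nonpositive. Thus
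$$\mathbb E_{\mathbf P}\sum_I\|\mathbf V_I-\mathbf V_I'\|_F^2\le\sum_I\frac{|I|}n\sum_i\|\mathbf E_i\|_F^2\le4Rd^2 .$$

Choose the constant in $b$ so that $b\ge288Rn$. By (16), conditionally on the earlier layers, $\mathbb E[d_+^2\mathbf 1_{\rm regular}]\le d^2/2$. The initial squared distance is at most $4k$, so the final distance $d_L$ satisfies
$$\mathbb E\big[d_L^2\,\mathbf 1_{\text{all layers regular}}\big]\le4k\,2^{-L}\le\beta^3/2 .$$
Markov's inequality gives $\mathbb P(d_L>\beta)\le\beta/2+\beta/2$. ∎
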